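# Finite length of the incremental proximal gradient scheme with penalization, without the Attouch–Czarnecki condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme of Petrot and Nimana for minimizing a sum of composite convex functions over the minimizers of a smooth convex function. It is known to converge under square-summable step sizes and the Attouch–Czarnecki condition. We remove both requirements for data definable in an o-minimal structure, such as semialgebraic data, and we strengthen the conclusion. If the penalty parameter is nondecreasing and the step size is a definable function of it, then the iterates either tend to infinity or converge to a solution along a path of finite length. The first case is impossible when the solution set is bounded. The length bound does not depend on how fast the penalty grows. For real-valued data, convergence survives square-summable perturbations of the step sizes. Examples show that the exponent 2 is sharp and that neither monotonicity nor definability can be omitted.

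## 1. Introduction

For $i=1,\dots,m$, let $f_i:\mathbb R^n\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $h_i,g:\mathbb R^n\to\mathbb R$ be convex, with Lipschitz gradients of constants $L_i,L_g>0$, and let $\min g=0$. This paper concerns the problem

$$
\text{minimize } F(x):=\sum_{i=1}^m\big(f_i(x)+h_i(x)\big)\quad\text{subject to } x\in\arg\min g. \tag{1}
$$

We suppose that its solution set $\mathcal S$ is nonempty and its optimal value is finite.

Incremental methods process one summand at a time. In the absence of a penalty, Bertsekas [6] proved that their iterates converge when the step sizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Li, Milzarek and Qiu [18] treated smooth nonconvex sums with the Kurdyka–Łojasiewicz property, also under summability conditions on the steps.

Penalty methods replace the constraint by a term $\beta_kg$ with $\beta_k\to\infty$. When $\mathcal S$ is not a singleton, the known results are of two kinds. If $\mathcal S$ is bounded, then $\operatorname{dist}(x_k,\mathcal S)\to0$; see Cabot [11], Solodov [24] and Latafat et al. [17]. Convergence of the sequence itself is obtained under the condition of Attouch and Czarnecki [3], which ties the parameters to the growth of $g$. This is the setting of Peypouquet [22], and the recent results of Boţ et al. [8, 9] use conditions of the same type. Petrot and Nimana [21] combined incremental and penalty steps, and proved convergence under the Attouch–Czarnecki condition and $\sum\alpha_k^2<\infty$.

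We show that, for definable data and monotone penalties, their scheme needs neither assumption. We also obtain $\sum\|x_{k+1}-x_k\|<\infty$, uniformly in the schedule. To our knowledge, neither conclusion was previously available for this scheme. The main difficulty is that a cycle of incremental steps need not decrease the penalized objective. We construct instead a Lipschitz Lyapunov function for any finite composition of convex proximal and gradient steps, and this function depends definably on the parameters.

Several earlier ideas enter the proofs:

- Bounding a length through support functions of the remaining path comes from the theory of self-contracted curves [19, 13].
- Inequality (3) is a form of angle-boundedness [10], and (15) is in the spirit of Plant's comparison of semigroups with resolvents [23].
- Proposition 5 adapts the talweg argument of [16, 14].
- Comparison paths of finite length appear in [2, 4], Fenchel-type gaps in [1], and shifted comparison points within a cycle in [20].

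We finish this section with notation. We write $B_R$ for the closed ball of radius $R$ about $0$, $N_X$ and $\sigma_X$ for the normal cone and support function of $X$, $f^*$ for the conjugate of $f$, and $t_+=\max\{t,0\}$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$ that contains the semialgebraic sets, is stable under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. We fix one, and call its members, and functions whose graphs are members, *definable*. Any object given by a first-order formula in definable objects is definable. One such structure contains $\exp$, $\log$ and all real powers [15], and hence the $\ell_p$ norms and the hinge, Huber and logistic losses.

## 2. Algorithm and Convergence Result

The method of [21] is the following.

> **Algorithm 1.** Choose positive sequences $(\alpha_k)$, $(\beta_k)$ and $x_1\in\mathbb R^n$. For $k\ge1$, compute
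> $$\varphi_{1,k}=x_k-\alpha_k\beta_k\nabla g(x_k),$$
> $$\varphi_{i+1,k}=\operatorname{prox}_{\alpha_kf_i}\big(\varphi_{i,k}-\alpha_k\nabla h_i(\varphi_{i,k})\big),\qquad i=1,\dots,m,$$
> and put $x_{k+1}=\varphi_{m+1,k}$.

We write $x_{k+1}=T_{\alpha_k,\beta_k}x_k=T_kx_k$. Our hypotheses are:

- **(A1)** $\sum\alpha_k=\infty$, $\beta_k\to\infty$, and $\limsup\alpha_k\beta_k<2/L_g$.
- **(A2)** The functions $f_i,h_i,g$ are definable.
- **(A3)** $(\beta_k)$ is nondecreasing, and $\sum(\alpha_k-\theta(\beta_k))^2<\infty$ for a definable $\theta:(0,\infty)\to[0,\infty)$.

Fix $\kappa\in(0,1)$ with $\limsup\alpha_k\beta_k<2(1-\kappa)/L_g$, and put

$$
\bar\alpha(\beta)=\min\Big\{1,\frac{2(1-\kappa)}{\max\{\beta L_g,L_1,\dots,L_m\}}\Big\},\qquad
\mathcal P=\{(\alpha,\beta):\beta>0,\ 0\le\alpha\le\bar\alpha(\beta)\}.
$$

Under (A1), $\alpha_k\to0$ and $(\alpha_k,\beta_k)\in\mathcal P$ for large $k$.

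**Remark 1.** (i) The theorem of [21] concerns real-valued $f_i$ and assumes:

- (H1) $\partial(\sum_if_i+\delta_{\arg\min g})=\sum_i\partial f_i+N_{\arg\min g}$, where $\delta$ denotes the indicator function;
- (H2) $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$;
- (H3) $0<\liminf\alpha_k\beta_k\le\limsup\alpha_k\beta_k<2/L_g$;
- (H4) $\sum\alpha_k\beta_k[g^*(p/\beta_k)-\sigma_{\arg\min g}(p/\beta_k)]<\infty$ for all $p\in\operatorname{ran}N_{\arg\min g}$.

Conditions (H2) and (H3) imply (A1). If $(\beta_k)$ is nondecreasing, they also imply (A3) with $\theta=0$.

(ii) Let $0<\gamma<2/L_g$ and $\theta(\beta)=\gamma/\beta$. Then (A1) and (A3) hold for $\beta_k=\gamma/\alpha_k$ and *every* nonincreasing null sequence with $\sum\alpha_k=\infty$. This includes $\alpha_k=k^{-a}$ for all $a\in(0,1]$, and $\alpha_k=1/\log(k+1)$. By contrast, if $g(t)=t^4/4$ near $0$, then (H4) requires $a>3/4$.

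**Theorem 2.** *Assume* (A1).

**(i)** *Either $(x_k)$ is bounded for every $x_1$, or $\|x_k\|\to\infty$ for every $x_1$. The first case occurs if $\mathcal S$ is bounded.*

**(ii)** *Assume* (A2) *and* (A3) *with $\alpha_k=\theta(\beta_k)$. If $(x_k)$ is bounded, then it converges to a point of $\mathcal S$ and*
$$\sum_{k\ge1}\|x_{k+1}-x_k\|<\infty.$$
*Over all such runs with parameters in $\mathcal P$ and iterates in $B_R$, this sum is bounded by a constant depending only on $f_i,h_i,g,\theta,\kappa$ and $R$.*

**(iii)** *Assume* (A2) *and* (A3)*, and let the $f_i$ be real-valued. If $(x_k)$ is bounded, then it converges to a point of $\mathcal S$. When $\theta=0$, convergence holds if and only if, for some $R>0$,*
$$
\sum_k\alpha_k\big(\mu_k(R)-\mu_k(R+1)\big)<\infty,\qquad \mu_k(R):=\min_{B_R}(F+\beta_kg). \tag{2}
$$

**(iv)** *For arbitrary data,* (H1)*,* (H2) *and* (H4) *imply that $(x_k)$ converges to a point of $\mathcal S$.*

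Parts (ii) and (iii) are the main results. Part (iv) recovers the theorem of [21], now with extended-valued $f_i$ and without the lower bound in (H3).

The proof uses three propositions. The first is standard, and the other two are proved in Appendix B.

**Proposition 3** ([15, Section 4]). *A definable family of nonempty sets has a definable selection. A definable real function on an interval is $C^1$ and monotone on each component of the complement of some finite set.*

Thus a bounded definable curve $a(\cdot)$ has finite variation, and $\sum\|a(\beta_{k+1})-a(\beta_k)\|<\infty$ whenever $(\beta_k)$ is nondecreasing.

**Proposition 4.** *Let $K\ge1$, $T:\mathbb R^n\to\mathbb R^n$ and $A=I-T$. Suppose that*
$$
\langle Aw-Az,x-w\rangle\le K\big(\|x-z\|^2-\|Tx-Tz\|^2\big)\qquad\forall x,z,w. \tag{3}
$$
*There is $L=L(n,K)$ such that, for every $R>0$, some $L$-Lipschitz function $W:\mathbb R^n\to\mathbb R$ satisfies*
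$$
|W(x)|\le LR,\qquad \|x-Tx\|\le W(x)-W(Tx)\qquad\forall x\in B_R. \tag{4}
$$
*If $T$ runs through a definable family, with $K$ and $R$ fixed, the functions $W$ form a definable family.*

**Proposition 5.** *Let $(\beta,x)\mapsto W_\beta(x)$ be bounded and definable on $\mathbb R\times B_R$, and $L$-Lipschitz in $x$. There is $V<\infty$ such that every nondecreasing sequence $(\beta_k)$ satisfies*
$$\sum_k\sup_{B_R}|W_{\beta_{k+1}}-W_{\beta_k}|\le V.$$

We also need notation for one cycle. Put $M=2m$, $\psi_0=\beta g$, $\psi_{2i-1}=h_i$ and $\psi_{2i}=f_i$. The indices $2,4,\dots,M$ are called *proximal*, and the others *explicit*. For $v=(v_0,\dots,v_M)$ with $v_j\in\mathbb R^n$, let

$$
\pi(v)=\sum_lv_l,\qquad \pi_j(v)=\sum_{l<j}v_l\ \ (j\text{ explicit}),\qquad \pi_j(v)=\sum_{l\le j}v_l\ \ (j\text{ proximal}).
$$

A *sweep from $x$* is a tuple $w$ with $w_j\in\partial\psi_j(\hat y_j)$ for all $j$, where $\hat y_j=x-\alpha\pi_j(w)$. For $\alpha>0$ the sweep is unique, the points $y_j=x-\alpha\sum_{l<j}w_l$ are the intermediate points of the cycle, and $T_{\alpha,\beta}x=x-\alpha\pi(w)$.

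For parameters in $\mathcal P$, each elementary step is nonexpansive. Hence, for $u\in\mathcal S$,

$$
\|y_j-u\|\le\|x-u\|+\varepsilon(\alpha),\qquad
\varepsilon(\alpha):=\sum_i\big(\alpha\|\nabla h_i(u)\|+\|\operatorname{prox}_{\alpha f_i}u-u\|\big). \tag{5}
$$

The function $\varepsilon$ is bounded on $(0,1]$ and tends to $\varepsilon(0):=0$ as $\alpha\to0$.

Let $D_j(y,p)=\psi_j(y)+\psi_j^*(p)-\langle y,p\rangle\ge0$. For tuples $v$ with every $\psi_j^*(v_j)$ finite, define

$$
G_{\alpha,\beta}(b,v)=D_0(b,v_0)+\sum_{j=1}^M\inf_{r\in\mathbb R^n}\Big\{D_j\big(b+\alpha(r-\pi_j(v)),v_j\big)+\alpha\|r\|^2\Big\}, \tag{6}
$$

and put $G_k=G_{\alpha_k,\beta_k}$. This quantity vanishes when $v$ is a sweep from $b$. It is convex in $b$. It is finite, hence continuous in $b$, if $\alpha>0$ or the $f_i$ are real-valued. The choice $r=\pi_j(v)$ gives

$$
G_{\alpha,\beta}(b,v)\le G_{0,\beta}(b,v)+\alpha\sum_j\|\pi_j(v)\|^2. \tag{7}
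$$

**Proof of Theorem 2.** We use Lemmas 7–10 of Appendix A. Discarding finitely many iterations, we assume $(\alpha_k,\beta_k)\in\mathcal P$ for all $k$. Fix $u\in\mathcal S$.

**(i)** The maps $T_k$ are nonexpansive, so if one orbit is bounded, all are. Let $Z$ be a closed set, and let $\rho>0$ satisfy $\|x-u\|<\rho$ on $Z\cap\mathcal S$. Then, for all large $k$,

$$
x\in Z,\quad \|x-u\|\le\rho+1\quad\Longrightarrow\quad\|T_kx-u\|\le\rho+1. \tag{8}
$$

For $\|x-u\|\le\rho$ this follows from (5). Otherwise, apply Lemma 10 to the compact set $Z\cap\{\rho\le\|x-u\|\le\rho+1\}$.

If $\mathcal S$ is bounded, take $Z=\mathbb R^n$. The orbit started from $u$ at a late index is bounded by (8), so $(x_k)$ is bounded.

For general $\mathcal S$, suppose that $(x_k)$ has a bounded subsequence. Let $d$ be a recession direction of $\mathcal S$, and let $w$ be the sweep from $x_k$. For $t\ge0$,

$$
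F(u)=\sum_j\psi_j(u+td)\ge\sum_j\big(\psi_j(\hat y_j)+\langle w_j,u+td-\hat y_j\rangle\big).
$$

Letting $t\to\infty$ gives $\langle\pi(w),d\rangle\le0$. Thus $\langle x_k,d\rangle$ is nondecreasing, and therefore bounded.

Let $P$ be the orthogonal projection onto the span of these directions. Some set $Z=\{x:\|Px\|\le c\}$ contains $u$ and all the iterates. The closed convex set $Z\cap\mathcal S$ has no nonzero recession direction, so it is bounded. Now (8), with $\rho$ large, shows that $(x_k)$ is bounded. This proves (i).

A bounded $(x_k)$ has a cluster point in $\mathcal S$. Otherwise a tail would lie in a compact set disjoint from $\mathcal S$, and Lemma 10 would contradict $\sum\alpha_k=\infty$. So whenever $(x_k)$ converges, its limit is in $\mathcal S$.

**(ii)** Let $x_k\in B_R$ for all $k$. By Lemma 7, the definable family $T_{\theta(\beta),\beta}$, indexed by those $\beta$ with $0<\theta(\beta)\le\bar\alpha(\beta)$, satisfies (3) with a common $K$. Let $W_\beta$ be given by Proposition 4, and put $W_\beta=0$ for all other $\beta$. By Proposition 5,

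$$
\sum_{k=1}^N\|x_{k+1}-x_k\|\le\sum_{k=1}^N\big(W_{\beta_k}(x_k)-W_{\beta_k}(x_{k+1})\big)\le2LR+V.
$$

This bound does not depend on $N$, $x_1$ or $(\beta_k)$.

**(iii)** Replacing $\theta$ by $\min\{\theta,\bar\alpha\}$ preserves (A3), so assume $\theta\le\bar\alpha$. Put $\zeta_k=(\alpha_k-\theta(\beta_k))^2$.

*Step 1: a comparison path.* Fix $R\ge\|u\|+1$. For every $\beta$ there are $a\in B_R$ and a sweep $v$ from $a$, with parameters $(\theta(\beta),\beta)$, such that $-\pi(v)\in N_{B_R}(a)$. If $\theta(\beta)>0$, apply Brouwer's theorem to $\operatorname{proj}_{B_R}\circ T_{\theta(\beta),\beta}$. If $\theta(\beta)=0$, minimize $F+\beta g$ over $B_R$ and use the sum rule.

Since $\langle\pi(v),a\rangle=-R\|\pi(v)\|$, we have

$$
\langle\pi(v),y-a\rangle\ge(R-\|y\|)\|\pi(v)\|\qquad\forall y\in\mathbb R^n. \tag{9}
$$

By (5) and the local boundedness of subdifferentials, $v_1,\dots,v_M$ are bounded uniformly in $\beta$. Since $\langle v_0,u-a\rangle\le0$, inequality (9) gives $\|\pi(v)\|\le\sum_{j\ge1}\langle v_j,u-a\rangle$. So $v_0$ is uniformly bounded too.

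Choose $(a(\beta),v(\beta))$ definably, and write $a_k=a(\beta_k)$ and $v^k=v(\beta_k)$. By Proposition 3, $\sum\|a_{k+1}-a_k\|<\infty$. By Lemma 9, $\alpha_kG_k(a_k,v^k)\le C\zeta_k$.

*Step 2: summable gaps.* Suppose $(x_k)$ is bounded, and take $R$ so large that $x_k\in B_{R-1}$ for all $k$. Expand the square in (10) with $(x,b,v)=(x_k,a_k,v^k)$, and apply (9) with $y=x_{k+1}$. This yields

$$
\|x_{k+1}-a_{k+1}\|^2+2\alpha_k\|\pi(v^k)\|\le\|x_k-a_k\|^2+\frac{8C}\kappa\zeta_k+4R\|a_{k+1}-a_k\|.
$$

Hence $\sum\alpha_k\|\pi(v^k)\|<\infty$, and Lemma 8 gives $\sum\alpha_kG_k(x_k,v^k)<\infty$.

*Step 3: convergence.* Let $\Omega$ be the cluster set of $(x_k)$, and let $\eta>0$. Let $Q$ be a finite union of closed balls of radius $\eta$, centered in $\Omega$, whose interiors cover $\Omega$. Then $x_k\in Q$ for large $k$.

Choose a definable minimizer $b(\beta)$ of $G_{\theta(\beta),\beta}(\cdot,v(\beta))$ over $Q$. The sequence $b_k=b(\beta_k)$ has finite length and a limit $b\in Q$. Minimality and two applications of Lemma 9 give, for large $k$,

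$$
\alpha_kG_k(b_k,v^k)\le16\,\alpha_kG_k(x_k,v^k)+C'\zeta_k.
$$

The right side is summable, so $\lim\|x_k-b\|$ exists by Lemma 8. This limit is at most $\eta$, because $b$ is within $\eta$ of a cluster point. Thus $\operatorname{diam}\Omega\le2\eta$. As $\eta$ is arbitrary, $(x_k)$ converges.

*Step 4: the criterion.* Let $\theta=0$. Then $a_k$ minimizes $F+\beta_kg$ over $B_R$, and $\pi(v^k)$ is a subgradient of $F+\beta_kg$ at $a_k$. By (9),

$$
\mu_k(R)-\mu_k(R+1)\le\|\pi(v^k)\|\le\mu_k(R-1)-\mu_k(R).
$$

If $(x_k)$ converges, Step 2 gives (2). Conversely, $\mu_k$ is convex and nonincreasing, so (2) persists when $R$ increases. For large $R$ it therefore gives $\sum\alpha_k\|\pi(v^k)\|<\infty$. Lemma 8 with $b_k=a_k$ shows that $(x_k)$ is bounded, hence convergent.

**(iv)** For any $u\in\mathcal S$, (H1) provides $v_j\in\partial\psi_j(u)$ for $j\ge1$ and $v_0=p\in N_{\arg\min g}(u)$, with $\pi(v)=0$. Then

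$$G_{0,\beta}(u,v)=\beta\big[g^*(p/\beta)-\sigma_{\arg\min g}(p/\beta)\big].$$

By (7), (H2) and (H4), Lemma 8 applies with $b_k=u$. So $\lim\|x_k-u\|$ exists for every $u\in\mathcal S$. The sequence is bounded, so it has a cluster point in $\mathcal S$, and it converges to that point. ∎

**Remark 6.** (i) Lemma 7 and Proposition 4 use neither definability nor $\mathcal S\ne\emptyset$. With constant parameters in $\mathcal P$, they give, for arbitrary convex data,
$$\sum_{k=i}^{j-1}\|x_{k+1}-x_k\|\le L\|x_i-x_j\|,\qquad L=L(n,m,\kappa).$$
In particular, for cyclic projections onto any number of closed convex sets, a bounded sequence of end-of-cycle points has finite length. For two sets, see Böhm and Daniilidis [7].

(ii) Finite length cannot be added to parts (iii) or (iv). On $\mathbb R$, take $g=x^2/2$, $f_1=2|x|$, $h_2=-x$ and $h_1=f_2=0$. Let $x_1=0$, $\beta_k=k$ and $\alpha_k=(1+(-1)^k/4)/k$. Then $x_{k+1}=\alpha_k$, and this sequence has infinite length.

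## 3. Examples

These examples show that the hypotheses of Theorem 2 cannot simply be dropped. Functions that are not specified are zero. Let $\chi$ be the convex $C^1$ function equal to $t^4/4$ on $[-1/7,1/7]$ and affine on each side of this interval. Its derivative is $(3/49)$-Lipschitz.

### 3.1. Escape to Infinity

On $\mathbb R^2\ni(\xi,t)$, let $m=1$, $f_1=\|(\xi,t)\|$, $h_1=-\xi-t$ and $g=\chi(t)$. Let $\alpha_k=1/\beta_k=k^{-3/5}$. Then $\mathcal S=[0,\infty)\times\{0\}$, and (A1)–(A3) and (H1)–(H3) hold.

Let $R\ge2$ and $\epsilon=\beta_k^{-1/3}$. For large $k$, the point $(1,\epsilon)$ shows that $\mu_k(R)\le-\epsilon/2$. Since $F\ge-t$, a minimizer $(\xi,t)$ over $B_R$ has $t\ge\epsilon/2$. Comparing it with $(\xi+1,t)$ gives

$$
\mu_k(R)-\mu_k(R+1)\ge\int_\xi^{\xi+1}\Big(1-\frac s{\sqrt{s^2+t^2}}\Big)ds\ge\frac{t^2}{2(R+1)^2}\ge\frac{k^{-2/5}}{8(R+1)^2}.
$$

So (2) fails for every $R$, and $\|x_k\|\to\infty$ by Theorem 2.

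### 3.2. The Exponent 2 Is Sharp

We construct a divergent run with semialgebraic data, compact $\mathcal S$, monotone $(\alpha_k)$ and $(\beta_k)$, (A1), (H3), and $\sum\alpha_k^q<\infty$ for all $q>2$.

Let $H(\rho)=\rho^2/2$ on $[0,1]$ and $H(\rho)=\rho-1/2$ for $\rho\ge1$. On $\mathbb R^3\ni(\xi,s,t)$, put $\rho_1=\|(\xi+3,s)\|$ and $\rho_2=\|(\xi-3,t)\|$. Take $m=2$ and

$$g=H(\rho_1)+H(\rho_2)-5,\qquad f_1=2|s|,\qquad h_2=-s-t/100.$$

Then $L_g=2$ and $\mathcal S=[-2,2]\times\{(0,0)\}$. Write $\gamma=\alpha\beta\le1/2$. For $|\xi|\le3/2$ and $s,t\in[0,1]$, we have $\rho_1,\rho_2\in[1.5,4.7]$, and one iteration reads

$$
s^+=\big((1-\gamma/\rho_1)s-2\alpha\big)_++\alpha,\qquad t^+=(1-\gamma/\rho_2)t+\alpha/100,
$$
$$
\xi^+=\xi+\gamma\big[(1+b^2)^{-1/2}-(1+a^2)^{-1/2}\big],\qquad a=\frac s{3+\xi},\quad b=\frac t{3-\xi}.
$$

Start at the origin and proceed in stages $l\ge l_0$, with $l_0$ large. In stage $l$, use $\alpha=1000^{-l}$, with $\gamma=1/2$ for even $l$ and $\gamma=1/1000$ for odd $l$. Both parameter sequences are monotone.

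Inductively, $s,t=O(\alpha)$ throughout each stage. After a number of iterations bounded independently of $l$, we have $s=\alpha$ and $1\le100\gamma t/\alpha\le5$. During these iterations $\xi$ moves by $O(\alpha^2)$. Afterwards, $b/a\le3/10$ in even stages and $b/a\ge10/3$ in odd stages. So each iteration increases $(-1)^l\xi$ by an amount of order $\alpha^2$.

End the stage when $(-1)^l\xi\ge1$. Its number of iterations is of order $\alpha^{-2}$. Hence $\sum\alpha_k=\infty$ and $\sum\alpha_k^q<\infty$ for $q>2$, while $(x_k)$ diverges.

### 3.3. Monotonicity Is Needed

We construct a divergent run with semialgebraic data, compact $\mathcal S$, (H1)–(H3), and $\alpha_k\beta_k=1$. On $\mathbb R^3\ni(\xi,s,t)$, take $m=2$, $g=16\chi(s)+\chi(t)$, $h_1=-2s-t$, and

$$f_1=\|(\xi+2,(s-t)_+)\|,\qquad f_2=\|(\xi-2,(t-s)_+)\|.$$

We may take $L_g=1$, and $\mathcal S=[-2,2]\times\{(0,0)\}$.

For small $\delta$, a *pulse* consists of $\lfloor\tau\delta^{-2}\rfloor$ iterations with $\alpha=\delta^3$, started from $|\xi|\le3/2$ and $|s|,|t|\le\delta^2$. In the variables $p=s/\delta$ and $q=t/\delta$, these iterations read

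$$
p^+=p+\delta^2(2-16p^3)+O(\delta^3),\qquad q^+=q+\delta^2(1-q^3)+O(\delta^3),
$$
$$
\xi^+=\xi+\delta^5\Lambda(\xi,p,q)+O(\delta^7),\qquad
\Lambda=\frac{(p-q)_+^2}{2(2+\xi)^2}-\frac{(q-p)_+^2}{2(2-\xi)^2}.
$$

The first line is an Euler scheme for $\dot p=2-16p^3$, $\dot q=1-q^3$, with $p(0)=q(0)=0$. A pulse therefore changes $\xi$ by $\delta^3\big(\int_0^\tau\Lambda(\xi,p(r),q(r))\,dr+o(1)\big)$, uniformly in $\xi$. We have $p>q$ for small positive times, while $p\to1/2$ and $q\to1$. So there are fixed $\tau_+,\tau_-,c>0$ such that a pulse with $\tau=\tau_\pm$ increases $\pm\xi$ by at least $c\delta^3$. Each pulse contributes $O(\delta^4)$ to $\sum\alpha_k^2$.

As $\alpha\downarrow0$, the map $T_{\alpha,1/\alpha}$ tends uniformly to $I-\nabla g$, whose iterates fix $\xi$ and drive $(s,t)$ to zero. Between pulses, finitely many iterations with tiny $\alpha$ thus make $(s,t)$ as small as required. Their effect on $\xi$ and on $\sum\alpha_k^2$ can be made arbitrarily small.

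Consequently, $\xi$ can cross $[-1,1]$ in either direction in $O(\delta^{-3})$ pulses, contributing $O(\delta)$ to $\sum\alpha_k^2$. Alternate the direction, using $\delta=2^{-l}$ for crossing $l\ge l_0$. Then $\sum\alpha_k^2<\infty$ and $(x_k)$ diverges. Also $\sum\alpha_k=\infty$, since $|\xi^+-\xi|\le2\alpha$.

### 3.4. Definability Is Needed

The mechanism here is that of the alternating facets in [12]. On $\mathbb R^2\ni(\xi,t)$, let $m=1$, $g=t^2/2$, $h_1=-t$, $\epsilon_l=10^{-l}$, and

$$
f_1=\max\Big\{0,\ |\xi|-2,\ \sup_{l\ge1}\epsilon_l\big(t-\epsilon_l(1+(-1)^l\xi/4)\big)\Big\}.
$$

Then $\mathcal S=[-2,2]\times\{0\}$. For $|\xi|\le2$ and $2.7\epsilon_l\le t\le3\epsilon_l$, the $l$th affine piece is at least $1.2\epsilon_l^2$ and all other pieces are at most $0.3\epsilon_l^2$. Hence, for $|\xi|\le3/2$ and $\alpha=1/\beta=3\epsilon_l$,

$$T_{\alpha,\beta}(\xi,t)=\big(\xi+(-1)^l\alpha\epsilon_l^2/4,\ \alpha(1-\epsilon_l)\big).$$

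Start at the origin with $l=1$. Keep these parameters until $(-1)^l\xi\ge1$, and then pass to $l+1$. Conditions (A1) and (A3) hold with $\theta(\beta)=1/\beta$, but $(x_k)$ diverges.

## 4. Conclusions

For definable data and nondecreasing penalties, Algorithm 1 needs neither the Attouch–Czarnecki condition nor square-summable steps. When the step is a definable function of the penalty, bounded runs have finite length, uniformly in the schedule. For real-valued data, convergence tolerates $\ell^2$ perturbations of the steps, and no larger $\ell^q$ class. The constant in Proposition 4 grows rapidly with $n$, and we have not tried to optimize it.

## Appendix

### A. Key Tool Lemmas

**Lemma 7.** *Let $(\alpha,\beta)\in\mathcal P$ with $\alpha>0$. Put $T=T_{\alpha,\beta}$, $G=G_{\alpha,\beta}$ and $c=\kappa/(8(M+1)^2)$. Then*
$$
\|Tx-b+\alpha\pi(v)\|^2+c\alpha G(x,v)\le\|x-b\|^2+\frac{8\alpha}\kappa G(b,v) \tag{10}
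$$
*for all $x,b$ and all $v$ as in* (6)*. Moreover, $T$ satisfies* (3) *with $K=4/(\kappa c)$.*

**Proof.** Let $w$ be the sweep from $x$. Put $d=w-v$ and $e_j=x-b-\alpha\sum_{l<j}d_l$. Let $r_0=0$, and take any $r_1,\dots,r_M$ giving finite values in (6). Put

$$z_j=b+\alpha(r_j-\pi_j(v)),\quad X_j=D_j(\hat y_j,v_j),\quad Y_j=D_j(z_j,w_j),\quad Z_j=D_j(z_j,v_j).$$

Since $D_j(\hat y_j,w_j)=0$, we have $\langle d_j,\hat y_j-z_j\rangle=X_j+Y_j-Z_j$. The vector $\hat y_j-z_j+\alpha r_j$ equals $e_j$ for explicit $j$ and $e_{j+1}$ for proximal $j$. Therefore

$$
\|e_{j+1}\|^2-\|e_j\|^2=-2\alpha(X_j+Y_j-Z_j)\pm\alpha^2\|d_j\|^2-2\alpha^2\langle d_j,r_j\rangle, \tag{11}
$$

with the sign $+$ for explicit $j$ and $-$ for proximal $j$.

For explicit $j$, the gradient $\nabla\psi_j$ is $\ell$-Lipschitz with $\alpha\ell\le2(1-\kappa)$. The descent lemma gives $\|\nabla\psi_j(y)-p\|^2\le2\ell D_j(y,p)$. We apply this directly, and then through the triangle inequality at $\nabla\psi_j(z_j)$:

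$$
\alpha\|d_j\|^2\le4(1-\kappa)X_j,\qquad
\alpha\|d_j\|^2\le4(1-\kappa)\big(\sqrt{Y_j}+\sqrt{Z_j}\big)^2\le4Y_j+\frac{4(1-\kappa)}\kappa Z_j.
$$

Averaging these bounds shows that the first two terms on the right of (11) sum to at most

$$
-2\kappa\alpha X_j+\frac{2\alpha}\kappa Z_j\le-\kappa\alpha X_j-\frac\kappa4\alpha^2\|d_j\|^2+\frac{2\alpha}\kappa Z_j.
$$

For proximal $j$, the last expression bounds those two terms trivially. Also, $-2\langle d_j,r_j\rangle\le\frac\kappa8\|d_j\|^2+\frac8\kappa\|r_j\|^2$. Summing over $j$ gives

$$
\|e_{M+1}\|^2+\kappa\alpha\sum_jX_j+\frac\kappa8\alpha^2\sum_j\|d_j\|^2\le\|e_0\|^2+\frac{8\alpha}\kappa\sum_j\big(Z_j+\alpha\|r_j\|^2\big).
$$

The choice $r=-\pi_j(d)$ in (6) shows that $G(x,v)\le\sum_jX_j+\alpha(M+1)^2\sum_j\|d_j\|^2$. Taking the infimum over the $r_j$ proves (10).

Now let $v$ be the sweep from a point $z$, so that $\alpha\pi(v)=Az$ and $G(z,v)=0$. With $b=z$, inequality (10) gives

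$$c\alpha G(x,v)\le\|x-z\|^2-\|Tx-Tz\|^2.$$

For any point $w$, inequality (10) with $(w,x)$ in place of $(x,b)$ gives

$$2\langle Aw-Az,x-w\rangle+\|Aw-Az\|^2\le\frac{8\alpha}\kappa G(x,v).$$

These two estimates imply (3). ∎

**Lemma 8.** *Let $(\alpha_k,\beta_k)\in\mathcal P$. Suppose that $\sum\|b_{k+1}-b_k\|<\infty$ and $\sum\alpha_k\big(\|\pi(v^k)\|+G_k(b_k,v^k)\big)<\infty$, and put $b=\lim b_k$. Then $\|x_k-b\|$ has a finite limit, and $\sum\alpha_kG_k(x_k,v^k)<\infty$.*

**Proof.** Put $t_k=\|x_k-b_k\|$, $q_k=\|x_{k+1}-b_k+\alpha_k\pi(v^k)\|$ and $\delta_k=\alpha_k\|\pi(v^k)\|+\|b_{k+1}-b_k\|$. Then $t_{k+1}^2\le(q_k+\delta_k)^2\le(1+\delta_k)(q_k^2+\delta_k)$. By (10),

$$t_{k+1}^2\le(1+\delta_k)t_k^2-c\alpha_kG_k(x_k,v^k)+\epsilon_k,$$

where $(\delta_k)$ and $(\epsilon_k)$ are nonnegative and summable. Both claims follow by dividing by the convergent product $\prod_{l\le k}(1+\delta_l)$ and telescoping; see [5, Lemma 5.31]. ∎

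**Lemma 9.** *Let the $f_i$ be real-valued, and let $(b,v)$ range over a bounded set. There is $C$ such that, for all $\beta>0$ and $\alpha,\alpha'\in[0,1]$ with $\hat\alpha=\max\{\alpha,\alpha'\}>0$,*
$$G_{\alpha,\beta}(b,v)\le4G_{\alpha',\beta}(b,v)+C(\alpha-\alpha')^2/\hat\alpha.$$

**Proof.** The term $D_0(b,v_0)$ does not depend on $\alpha$, and the other terms do not depend on $\beta$.

Suppose first that $\min\{\alpha,\alpha'\}\ge\hat\alpha/2$. Given $r'$, define $r$ by $\alpha(r-\pi_j(v))=\alpha'(r'-\pi_j(v))$. The argument of $D_j$ is unchanged, and

$$\alpha\|r\|^2\le4\alpha'\|r'\|^2+4(\alpha-\alpha')^2\|\pi_j(v)\|^2/\hat\alpha.$$

This proves the claim in this case.

Otherwise, $\hat\alpha\le4(\alpha-\alpha')^2/\hat\alpha$. For $j\ge1$, the subgradients of $D_j(\cdot,v_j)$ at $b$ are bounded by a uniform constant $\Lambda$. So the expression minimized in (6) is at least

$$D_j(b,v_j)-\alpha\Lambda\big(\|r\|+\|\pi_j(v)\|\big)+\alpha\|r\|^2\ge D_j(b,v_j)-C_1\alpha.$$

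With (7), this gives $|G_{\alpha,\beta}-G_{0,\beta}|\le C_2\alpha$, and likewise for $\alpha'$. Hence $G_{\alpha,\beta}\le G_{\alpha',\beta}+2C_2\hat\alpha$. ∎

**Lemma 10.** *Assume* (A1)*. Let $u\in\mathcal S$, and let $Q$ be a compact set disjoint from $\mathcal S$. There is $\eta>0$ such that $\|T_kx-u\|^2\le\|x-u\|^2-\eta\alpha_k$ for all $x\in Q$ and all large $k$.*

**Proof.** Convexity of $g$ and cocoercivity of $\nabla g$ give

$$\langle\nabla g(x),x-u\rangle\ge\kappa g(x)+(1-\kappa)\|\nabla g(x)\|^2/L_g.$$

Hence $\|y_1-u\|^2\le\|x-u\|^2-2\kappa\alpha_k\beta_kg(x)$. For $j\ge1$, the subgradient inequality gives

$$\|y_{j+1}-u\|^2\le\|y_j-u\|^2-2\alpha_k\big(\psi_j(\hat y_j)-\psi_j(u)\big)\pm\|y_{j+1}-y_j\|^2,$$

with signs as in (11). By (5), all these points remain bounded for $x\in Q$, so the explicit steps with $j\ge1$ have length $O(\alpha_k)$. Summing,

$$
\frac{\|x-u\|^2-\|T_kx-u\|^2}{2\alpha_k}\ge\kappa\beta_kg(x)+\sum_{j\ge1}\psi_j(\hat y_j)-F(u)+\sum_{j\text{ proximal}}\frac{\|y_{j+1}-y_j\|^2}{2\alpha_k}-C\alpha_k.
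$$

If the lemma fails, the left side has upper limit at most $0$ along some indices $k\to\infty$ and points $x\to\bar x\in Q$. Each $\psi_j$ with $j\ge1$ is bounded below on bounded sets. It follows that $g(\bar x)=0$ and that the proximal displacements tend to zero. Then $\nabla g(x)\to0$, so every $\hat y_j$ tends to $\bar x$. Lower semicontinuity gives $F(\bar x)\le F(u)$. Thus $\bar x\in\mathcal S\cap Q$, a contradiction. ∎

### B. The Lyapunov Function

**Proof of Proposition 4.** The orbit of a point need not be definable. We enclose it in a definable set that lies in a uniformly pointed cone, and we build $W$ from the support function of that set.

Taking $w=x$ in (3) shows that $T$ is nonexpansive. So $A$ is monotone and 2-Lipschitz, and $J_\tau=(I+\tau A)^{-1}$ is defined everywhere for $\tau>0$. Consider the $K$-functional of interpolation theory,

$$\nu_\tau(x)=\inf_w\big\{\|x-w\|+\tau\|Aw\|\big\}.$$

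It is 1-Lipschitz in $x$ and nondecreasing in $\tau$, and $\nu_1(x)\ge\|Ax\|/2$. Since $\|ATw\|\le\|Aw\|$, we also have $\nu_\tau(Tx)\le\nu_\tau(x)$.

*Step 1: a definable substitute for the orbit.* Let $w=J_\tau(x+\tau Az)$, so that $x-w=\tau(Aw-Az)$. Then $\nu_\tau(x)\le2\|x-w\|+\tau\|Az\|$. By (3),

$$\|x-w\|^2\le K\tau\big(\|x-z\|^2-\|Tx-Tz\|^2\big).$$

Moreover, $\|Tx-Tz\|^2\ge\|Tx-z\|^2+2\langle Az,Tx-z\rangle$. Therefore

$$
\|Tx-z\|^2+2\langle Az,Tx-z\rangle+\frac{(\nu_\tau(x)-\tau\|Az\|)_+^2}{4K\tau}\le\|x-z\|^2. \tag{12}
$$

Let $\mathcal F(x)$ be the set of points $y$ that satisfy $\nu_\tau(y)\le\nu_\tau(x)$ for all $\tau>0$ and have a *witness*. A witness is a pair $(t,\bar y)\in[0,\infty)\times\mathbb R^n$ such that, for all $z$ and all $\tau>0$,

$$
\max\{\|y-z\|,\|\bar y-z\|\}\le\|x-z\|+t\|Az\|, \tag{13}
$$
$$
\|y-z\|^2+2t\langle Az,\bar y-z\rangle+\frac{t\,(\nu_\tau(y)-\tau\|Az\|)_+^2}{4K\tau}\le\|x-z\|^2. \tag{14}
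$$

Here $t$ plays the role of elapsed time, and $\bar y$ that of an average of the orbit.

We have $x\in\mathcal F(x)$, with witness $(0,x)$. Conversely, $t=0$ forces $y=x$. Suppose that $y\in\mathcal F(Tx)$ has witness $(t,\bar y)$. Using (12), $\nu_\tau(y)\le\nu_\tau(x)$ and $\|Tx-z\|\le\|x-z\|+\|Az\|$, we find that

$$\Big(t+1,\ \frac{t\bar y+Tx}{t+1}\Big)$$

is a witness for $y\in\mathcal F(x)$. In particular, $\mathcal F(Tx)\subset\mathcal F(x)$.

*Step 2: a lower bound on displacement.* We claim that a witness $(t,\bar y)$ for $y\in\mathcal F(x)$ with $t>0$ satisfies

$$
\nu_t(x)\le36K\|x-y\|,\qquad\|\bar y-x\|\le72K\|x-y\|. \tag{15}
$$

Put $r=\nu_t(x)$ and $\delta=\|x-y\|$. By (13), $\delta\le2r$ and $\|\bar y-x\|\le2r$. Let $z=J_t\bar y$, and put

$$\rho=\|\bar y-z\|=t\|Az\|,\qquad q=(r-\delta-\rho)_+.$$

Since $\nu_t(y)\ge r-\delta$, inequality (14) with $\tau=t$ gives

$$
2\rho^2+\frac{q^2}{4K}\le2\delta\|x-z\|-\delta^2\le2\delta(2r+\rho)-\delta^2\le4\delta r+\rho^2.
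$$

By the Cauchy–Schwarz inequality,

$$
r^2\le(\delta+\rho+q)^2\le(2+4K)\Big(\delta^2+\rho^2+\frac{q^2}{4K}\Big)\le36K\delta r.
$$

This proves (15).

*Step 3: uniform pointedness.* Let $y^1,\dots,y^N\in\mathcal F(x)\setminus\{x\}$ have witnesses $(t_i,\bar y^i)$, ordered so that $0<t_1\le\dots\le t_N$. Put

$$u_i=\frac{x-y^i}{\|x-y^i\|},\qquad\lambda=2(72K)^2t_N,\qquad z=J_\lambda x,\qquad d=x-z=\lambda Az.$$

By (14) and (15),

$$
\begin{aligned}
2\langle x-y^i,d\rangle&\ge\|x-y^i\|^2+\frac{2t_i}\lambda\langle d,d+\bar y^i-x\rangle\\
&\ge\|x-y^i\|^2+\frac{t_i}\lambda\big(\|d\|^2-\|\bar y^i-x\|^2\big)\\
&\ge\frac12\|x-y^i\|^2+\frac{t_i}\lambda\|d\|^2.
\end{aligned}
$$

Hence $d\ne0$ and $\langle u_i,d\rangle\ge0$ for all $i$. For $i=N$, the arithmetic–geometric mean inequality gives $\langle u_N,d\rangle\ge\|d\|/(144K)$.

Now let $p=\sum_ic_iu_i$ with $c_i\ge0$. Pairing with $d$ gives $c_N\le144K\|p\|$, and so $\|p-c_Nu_N\|\le(1+144K)\|p\|$. By induction on $N$,

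$$\sum_ic_i\le\big((1+144K)^N-1\big)\|p\|.$$

Put $2\omega=(1+144K)^{-n-1}$. By Carathéodory's theorem, the convex hull of all the directions $(x-y)/\|x-y\|$, with $y\in\mathcal F(x)\setminus\{x\}$, is at distance at least $2\omega$ from $0$. Normalizing the least-norm point of its closure gives a unit vector whose inner product with each such direction is at least $2\omega$.

Fix a finite $\omega$-net $E$ of the unit sphere. We conclude that for every $x$ there is $e\in E$ with

$$
\langle x-y,e\rangle\ge\omega\|x-y\|\qquad\forall y\in\mathcal F(x). \tag{16}
$$

This also holds, trivially, when $\mathcal F(x)=\{x\}$.

*Step 4: construction of $W$.* For $e\in E$, define

$$
H_e(x)=\sup_{y\in\mathcal F(x)}\langle y,e\rangle,\qquad
U_e(x)=\min\Big\{R,\ \inf_{x'}\big(H_e(x')+\|x-x'\|\big)\Big\}.
$$

By Step 1, $\langle x,e\rangle\le H_e(x)\le+\infty$ and $H_e(Tx)\le H_e(x)$. So $U_e$ is real-valued and 1-Lipschitz, and $\langle x,e\rangle\le U_e(x)\le R$ on $B_R$. Replacing $x'$ by $Tx'$ and using nonexpansiveness gives $U_e(Tx)\le U_e(x)$.

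Let $x\in B_R$, and choose $e$ as in (16). Every $y\in\mathcal F(Tx)$ belongs to $\mathcal F(x)$ with a witness having $t\ge1$. By (15), $\|x-y\|\ge\nu_1(x)/(36K)\ge\|Ax\|/(72K)$. Thus

$$
U_e(Tx)\le H_e(Tx)\le\langle x,e\rangle-\frac\omega{72K}\|Ax\|\le U_e(x)-\frac\omega{72K}\|Ax\|.
$$

The function $W=(72K/\omega)\sum_{e\in E}U_e$ satisfies (4) with $L=72K|E|/\omega$. It is obtained from $T$ by a first-order formula, which proves the statement on definability. ∎

**Proof of Proposition 5.** Consider the definable $[0,\infty]$-valued functions

$$
q(\beta,x)=\limsup_{\beta'\to\beta}\frac{|W_{\beta'}(x)-W_\beta(x)|}{|\beta'-\beta|},\qquad
\bar q(\beta)=\sup_{x\in B_R}q(\beta,x).
$$

Let $x(\cdot)$ be any definable curve in $B_R$, and put $w(\beta)=W_\beta(x(\beta))$. The Lipschitz property gives, outside a finite set,

$$q(\beta,x(\beta))\le|w'(\beta)|+L\|x'(\beta)\|.$$

Since $w$ and $x(\cdot)$ are bounded, the right side is integrable by Proposition 3.

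If $\bar q=\infty$ on an interval $(a,b)$, we could select a definable curve with $q(\beta,x(\beta))\ge1/(\beta-a)$, which is not integrable. So the definable set $Z=\{\bar q=\infty\}$ is finite. Selecting a curve with $q(\beta,x(\beta))\ge\bar q(\beta)/2$ outside $Z$ then shows that $\int\bar q<\infty$.

For fixed $x$, the function $\beta\mapsto W_\beta(x)$ is piecewise $C^1$, and it is continuous outside $Z$ because $q$ is finite there. Hence

$$\sup_{B_R}|W_{\beta'}-W_\beta|\le\int_\beta^{\beta'}\bar q\qquad\text{whenever }[\beta,\beta']\cap Z=\emptyset.$$

At most $2|Z|$ of the nondegenerate intervals $[\beta_k,\beta_{k+1}]$ meet $Z$. So we may take $V=\int\bar q+4|Z|\sup|W|$. ∎

## References

1. H. Attouch, A. Cabot, M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, *Trans. Amer. Math. Soc.* 370 (2018).
2. H. Attouch, R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* 128 (1996).
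3. H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations* 248 (2010).
4. J.-B. Baillon, R. Cominetti, A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming, *J. Funct. Anal.* 187 (2001).
5. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
6. D. P. Bertsekas, Incremental proximal methods for large scale convex optimization, *Math. Program.* 129 (2011).
7. A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, *J. Convex Anal.* 29 (2022).
8. R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.
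9. R. I. Boţ, E. Chenchene, D. A. Hulett, Fast diagonal methods for convex optimization over monotone inclusions, arXiv:2612.00366.
10. H. Brézis, F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, *Adv. Math.* 18 (1975).
11. A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.* 15 (2005).
12. R. Cominetti, V. Roshchina, A. Williamson, A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections, arXiv:1801.03216.
13. A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015).
14. A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, arXiv:1412.8581.
15. L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).
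16. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998).
17. P. Latafat, A. Themelis, S. Villa, P. Patrinos, On the convergence of proximal gradient methods for convex simple bilevel optimization, arXiv:2305.03559.
18. X. Li, A. Milzarek, J. Qiu, Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality, arXiv:2110.04926.
19. P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991).
20. K. Mishchenko, A. Khaled, P. Richtárik, Random reshuffling: simple analysis with vast improvements, *NeurIPS* (2020).
21. N. Petrot, N. Nimana, Incremental proximal gradient scheme with penalization for constrained composite convex optimization problems, arXiv:1909.05060.
22. J. Peypouquet, Coupling the gradient method with a general exterior penalization scheme for convex minimization, *J. Optim. Theory Appl.* 153 (2012).
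23. A. T. Plant, Four inequalities for monotone gradient vector fields, *Arch. Rational Mech. Anal.* 82 (1983).
24. M. Solodov, An explicit descent method for bilevel convex optimization, *J. Convex Anal.* 14 (2007).
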